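# Decimation and 1/f noise: lower bounds and optimal measurement dates for the mean and the drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantity may be measured at $N$ regularly spaced dates, of which only $n$ are used. The noise is a flicker noise, with the logarithmic autocorrelation of Vernotte and Lantz, plus a white noise. We determine, up to a normalized error $o(1/n)$, the smallest variance of an unbiased linear estimate of the mean or of the highest coefficient of a polynomial drift, over all dates and weights. At fixed noise levels, the result holds as $N\to\infty$ for all $n$ from order $\ln N$ up to $o(N/\ln N)$. For a linear drift, the best schedule leaves a central gap $T_g$ in the duration $T$, given by elliptic integrals, and the variance is asymptotically $8k_{-1}/(T^2-T_g^2)$, where $k_{-1}$ is the flicker level. Asymptotically, about $5.99\ln N$ measurements are necessary and sufficient to match the least squares slope of the complete record.

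## 1. Introduction

Once the flicker floor is reached, additional measurements bring very little. When they are costly, one should therefore know how many are needed and when to make them.

Vernotte and Lantz [1] calculated the variances of the arithmetic mean and of the least squares drift in flicker noise. For a record of duration $T$, they found $9k_{-1}/T^2$ for the drift, and they observed numerically that Generalized Least Squares (GLS) gain little. They also noticed that keeping one sample in 108 widens their confidence intervals by less than a factor 2. They left open the rigorous treatment of the changes of the mean under decimation.

The two extreme cases are known. For white noise, a slope is best measured at the two ends of the interval [2]. For a logarithmic covariance and an unlimited number of measurements, Dette, Pepelyshev and Zhigljavsky [3] proved that the arcsine distribution of dates is optimal for polynomial regression. This gives a floor of $8k_{-1}/T^2$ for the drift, which is also the GLS value for a complete record (compare [4]). Their limit does not say what a finite number of measurements costs, and it contains no white noise. Other asymptotic design theories treat processes such as Brownian motion [5, 6], or ordinary least squares with decaying correlations [7, 8]. Central gaps already appear in the latter works.

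This paper solves the problem between these two extremes. We prove a lower bound over all dates and all weights, and we construct a schedule which reaches it, including the term of order $1/n$. The result is asymptotic and requires condition (5) below. For Gaussian noise, the bound also covers nonlinear estimators and adaptively chosen dates. We then apply the result to the record of [1] and answer the question on decimated means.

The term of order $1/n$ has the form found by Sandier and Serfaty [9] for the minimal energy of equal charges on a line, and our splitting of the variance is modelled on theirs. Here the charges are free weights of either sign, and the limiting density is unbounded. An essential step is to prove that the best weights have nearly equal moduli.

## 2. Problem statement

### 2.1. Measurements and noise model

The available dates are $t_i=i\tau_0$, $0\le i<N$. We put $T=(N-1)\tau_0$ and $x_i=2t_i/T-1$. The $x_i$ form a grid of step $h=2/(N-1)$ in $[-1,1]$. For a fixed degree $p\ge0$, the measurements are
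$$d_i=\sum_{j=0}^p\theta_j\mathsf T_j(x_i)+\epsilon_i,\qquad \mathsf T_j(\cos\varphi)=\cos j\varphi. \tag{1}$$
We estimate $\theta_p$. For $p=0$ it is the mean $D$. For $p=1$ it gives the drift $C_1=2\theta_1/T$.

The noise is centred. We use the flicker autocorrelation adopted in [1], and add a white noise of variance $s\,k_{-1}$, with $s\ge0$:
$$R(0)=k_{-1}\left[\tfrac12+\ln(f_h/f_l)+s\right],\qquad R(\tau)=k_{-1}\left[\tfrac12-C-\ln|2\pi f_l\tau|\right]\quad(\tau\ne0). \tag{2}$$
Here $C$ is Euler's constant and $f_h=1/(2\tau_0)$. The low cut-off frequency $f_l$ is small enough for (2) to be positive definite on the $N$ dates.

### 2.2. Estimators using $n$ dates

An *$n$-point estimator* is a sum $\sum w_id_i$ over $n$ distinct dates; zero weights are allowed. We identify $w$ with the measure having mass $w_i$ at $x_i$, and we write $|w|_1=\sum|w_i|$ and $|w|_2^2=\sum w_i^2$. The estimator is unbiased if $\int\mathsf T_j\,dw$ equals $0$ for $j<p$ and $1$ for $j=p$.

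By (2), its variance is $k_{-1}[F(\sum w_i)^2+Q(w)]$, where $F=\frac12-C-\ln(\pi f_lT)$ and
$$Q(w)=L|w|_2^2-\sum_{i\ne j}w_iw_j\ln|x_i-x_j|,\qquad L=C+s+\ln(\pi/h). \tag{3}$$
Let $Q^\star$ be the minimum of $Q$ over all unbiased $n$-point estimators. The smallest variance is $k_{-1}(F+Q^\star)$ if $p=0$, and $k_{-1}Q^\star$ otherwise.

The answer is governed by one parameter:
$$\lambda=\frac\Lambda n,\qquad \Lambda=L-\ln(2\pi n)=\ln\frac{N-1}{4n}+C+s. \tag{4}$$
We let $N\to\infty$, with $n$ and $s$ depending on $N$ in such a way that
$$n(1+s)\ln N=o(N),\qquad \lambda=O(1). \tag{5}$$
This implies $\Lambda\to\infty$, $n\to\infty$ and $\ln N=O(n)$.

### 2.3. The optimal profile and the main result

For $p=0$, we set $g(x)=1/(\pi\sqrt{1-x^2})$, $m=1$ and $V=\ln2+\lambda$.

For $p\ge1$, we use the complete elliptic integral
$$J(a)=\int_0^a\sqrt{\frac{a^2-x^2}{1-x^2}}\,dx=\mathbf E(a)-(1-a^2)\mathbf K(a),$$
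which increases from $0$ to $1$ on $[0,1]$. There is a unique $a\in[0,1)$ such that
$$p\lambda=\frac\pi2\,\frac{J(a)}{J(b)},\qquad b=\sqrt{1-a^2}. \tag{6}$$
We then set
$$g(x)=\frac{2\,\mathrm{sign}\,\mathsf T_p(x)}{\pi b^2}\sqrt{\frac{(\mathsf T_p(x)^2-a^2)_+}{1-x^2}},\qquad m=\frac{4J(b)}{\pi b^2},\qquad V=\frac2{p\,b^2}. \tag{7}$$

In both cases, $\mu$ denotes the signed measure $g\,dx$ on $[-1,1]$. Its support consists of $p+1$ intervals, the *lobes*, on each of which $g$ has a constant sign. We shall see that $\rho=|g|/m$ is a probability density. Its entropy is $H=-\int\rho\ln\rho\,dx$.

**Theorem.** *Fix $p\ge0$ and assume (2) and (5). Then*
$$Q^\star=V+\frac{m^2}{n}\,[H+o(1)]. \tag{8}$$
*This value is reached by the schedule of §3.4, which measures at the quantiles of $\rho$.*

*Conversely, suppose that unbiased $n$-point estimators satisfy $Q(w)\le Q^\star+O(1/n)$. Then $\sum\big||w_i|-m/n\big|\to0$, the sum being over their $n$ dates. Moreover, the difference between the empirical distribution of these dates and $\rho\,dx$ tends weakly to zero.*

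It is enough to prove this along subsequences on which $\lambda$ converges, and we assume that it does. Then $a$, $m$ and $H$ converge, the last by dominated convergence. Also $g$ and $\rho$ converge locally uniformly in $(-1,1)$ to limits $g_\infty$ and $\rho_\infty$. The letter $K$ denotes constants which depend only on $p$ and on an upper bound for $\lambda$.

## 3. Calculations for $n$ measurements

### 3.1. Potential of the profile

**Lemma 1.** *The measure $\mu$ satisfies the unbiasedness conditions, and $\int|g|=m$. On $[-1,1]$,*
$$U(x):=-\int\ln|x-y|\,d\mu(y)=V\,\mathsf T_p(x)-\psi(x), \tag{9}$$
*where $\psi$ is $K$-Lipschitz, $|\psi|\le\lambda m$, and $\psi=\lambda m\,\mathrm{sign}\,g$ inside the lobes.*

*Proof.* We use the classical expansion
$$-\ln|x-y|=\ln2+\sum_{j\ge1}\frac2j\mathsf T_j(x)\mathsf T_j(y).$$
For $p=0$ it gives $U=\ln2$, so that $\psi=\lambda$.

For $p=1$, consider
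$$f(z)=\frac2{b^2}\left[\sqrt{\frac{z^2-a^2}{z^2-1}}-1\right].$$
This function is analytic off the two lobes, has integrable singularities, and is equivalent to $z^{-2}$ at infinity. On the lobes, $f(x\pm i0)=-2/b^2\mp i\pi g(x)$. Cauchy's formula gives $f(z)=\int g(y)\,dy/(z-y)$. The behaviour at infinity then shows that $\int g=0$ and $\int xg=1$.

The potential $U$ is odd and continuous, and $U'=-\mathrm{Re}\,f$. This proves (9) with
$$\psi(x)=\frac2{b^2}\int_0^x\sqrt{\frac{(a^2-y^2)_+}{1-y^2}}\,dy.$$
The substitution $y=\sqrt{1-x^2}$ gives $\int|g|=m$. The maximum of $|\psi|$ is $2J(a)/b^2=\lambda m$, and it is reached on the lobes.

For $p\ge2$, let $g_1,U_1,\psi_1$ be the functions just obtained, with the same $a$. The function $g(\cos\varphi)|\sin\varphi|$ is obtained from $g_1(\cos\varphi)|\sin\varphi|$ by replacing $\varphi$ with $p\varphi$. Hence $\int|g|=\int|g_1|$ and $\int\mathsf T_{jp}\,g=\int\mathsf T_j\,g_1$, and all other Chebyshev moments of $g$ vanish. The expansion gives $U=U_1(\mathsf T_p)/p$, so that $\psi=\psi_1(\mathsf T_p)/p$ has the required properties. ∎

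We extend $\psi$ by constants outside $[-1,1]$. We have $1\le m\le K$ and $|g|\le K/\sqrt{1-x^2}$. Therefore, for every set $S$ of length $|S|$,
$$|\mu|(S)\le K|S|^{1/2},\qquad \int|g|^{3/2}\le K. \tag{10}$$

Define the energy of $w-\mu$ by $W(w)=Q(w)-2\int U\,dw+\int U\,d\mu$. Lemma 1 gives $\int U\,d\mu=V-\lambda m^2$, and hence
$$Q(w)-V=W(w)+\lambda m^2-2\int\psi\,dw+2V\left(\int\mathsf T_p\,dw-1\right). \tag{11}$$
The last term vanishes for an unbiased estimator.

### 3.2. The variance as an integral over windows

We use the familiar decomposition of the logarithm into triangular kernels (see for instance [10]). For a window of length $\ell$, put
$$A(x)=w([x,x+\ell)),\qquad B(x)=\mu([x,x+\ell)).$$
Let $\|\cdot\|$ be the norm of $L^2(\mathbb R,dx)$, and set
$$\delta=e^{1-L},\qquad \varepsilon^2=\frac{\ln N}N.$$
Since $e^{1-C}/\pi<1/2$, we have $\delta<h/2$. By (5), $(1+s)\varepsilon^2=o(1/n)$.

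For $\ell\le h$, a window contains at most one grid point, and $|B(x)|\le K\ell\,[\ell+\mathrm{dist}(x,\{\pm1\})]^{-1/2}$. Thus
$$\|A\|^2=\ell|w|_2^2,\qquad \|B\|^2\le K\ell^2\ln(1/\ell)\qquad(\ell\le h). \tag{12}$$

**Lemma 2.** *If $w$ and $\mu$ have the same total mass, and $\ell_1$ is either $\delta$ or $h$, then*
$$W(w)=|w|_2^2\ln\frac{\ell_1}\delta+\int_{\ell_1}^\infty\|A-B\|^2\frac{d\ell}{\ell^2}+O(\varepsilon^2+\varepsilon|w|_2). \tag{13}$$

*Proof.* Two points at distance $d$ lie in the same window for a set of $x$ of length $(\ell-d)_+$. For $0<d\le X$,
$$\int_0^X(\ell-d)_+\frac{d\ell}{\ell^2}=\ln X-1-\ln d+\frac dX.$$
The lower limit may be replaced by $\delta$ if $d\ge\delta$. For $d=0$, the integral from $\delta$ to $X$ equals $\ln X-1+L$.

We apply these formulas to the three terms of $W$. The constant $\ln X-1$ cancels because the masses are equal. Letting $X\to\infty$ gives
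$$W(w)=\int_\delta^\infty\|A-B\|^2\frac{d\ell}{\ell^2}+\int_0^\delta\left(\|B\|^2-2\langle A,B\rangle\right)\frac{d\ell}{\ell^2}.$$
By (12), $\int_0^h(\|B\|^2+2\|A\|\|B\|)\,\ell^{-2}d\ell\le K(\varepsilon^2+\varepsilon|w|_2)$ and $\int_\delta^h\|A\|^2\ell^{-2}d\ell=|w|_2^2\ln(h/\delta)$. Both forms of (13) follow. ∎

We need two elementary facts about $G(\beta)=\{\beta\}(1-\{\beta\})$, where $\{\beta\}$ is the fractional part. This even function is the classical lower bound for the variance of an integer variable of mean $\beta$.

First, for all real $\alpha$ and $\beta$, with $j=\lfloor\beta\rfloor$,
$$(\alpha-\beta)^2-G(\beta)-(1-2\{\beta\})(\alpha-\beta)=(\alpha-j)(\alpha-j-1)\ge-\mathrm{dist}(\alpha,\mathbb Z). \tag{14}$$

Second, Stirling's formula gives $\int_1^\infty G(u)u^{-2}du=2-\ln2\pi$. It follows that
$$\int_y^\infty G(u)\frac{du}{u^2}=-\ln\frac{2\pi y}e+\int_0^y\frac{u-G(u)}{u^2}\,du,$$
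and the last integral lies between $0$ and $2\sqrt y$.

From now on we fix $\eta\in(0,1)$, which will tend to zero after $N\to\infty$. We set
$$r=\frac\eta n,\qquad \kappa=\ln\frac{2\pi\eta}e,\qquad \Lambda'=\ln\frac r\delta=\Lambda+\kappa.$$
We take $y=\eta\rho_\infty(x)$ above and integrate against $\rho_\infty$. By (10),
$$I_\eta:=\int_\eta^\infty\!\!\int G(u\rho_\infty(x))\,dx\,\frac{du}{u^2}\quad\text{satisfies}\quad|\kappa+I_\eta-\lim H|\le K\sqrt\eta. \tag{15}$$

### 3.3. Lower bound

After passing to a subsequence, it is enough to consider unbiased $n$-point estimators with $Q(w)\le V+O(1/n)$. We introduce the unit weight $q=\lambda m/\Lambda'$, so that $nq/m\to1$.

#### 3.3.1. Short windows

Let $\delta\le\ell\le r$. Let $\Omega$ be the set of $x$ whose window contains at least one of the $n$ dates. Then $|\Omega|\le n\ell$, and $A=0$ outside $\Omega$. By (10),
$$\int_\Omega|B|\,dx\le\int_0^\ell|\mu|(\Omega+y)\,dy\le K\ell\sqrt{n\ell}. \tag{16}$$
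We define a nonnegative defect and its integral:
$$Z(\ell)=\frac1{nq^2\ell}\int_\Omega(|A|-|B|-q)^2dx+1-\frac{|\Omega|}{n\ell},\qquad \bar Z=\int_\delta^rZ(\ell)\frac{d\ell}\ell.$$

This defect controls the weights. For $\delta\le\ell\le2\delta$, (12) gives $|w|_2^2\le3nq^2(Z(\ell)+1)+K\varepsilon^2$. Averaging over these $\ell$ yields
$$|w|_1^2\le n|w|_2^2\le K(1+\bar Z). \tag{17}$$

At every point,
$$(A-B)^2\ge(|A|-|B|)^2=2q|A|+(|A|-|B|-q)^2-q^2-2q|B|.$$
Lemma 1 also gives
$$\frac{\lambda m}\ell\int|A|\,dx\ge\frac1\ell\int A\psi\,dx\ge\int\psi\,dw-K\ell|w|_1.$$
We integrate the pointwise inequality over $\Omega$ and use (16):
$$\frac{\|A-B\|^2}\ell\ge\frac2{\Lambda'}\left(\int\psi\,dw-K\ell|w|_1\right)+nq^2(Z(\ell)-1)-Kq\sqrt{n\ell}.$$

Now we integrate against $d\ell/\ell$ on $[\delta,r]$, a measure of total mass $\Lambda'$. We insert the result in (13), with $\ell_1=\delta$, and then in (11). The terms $\int\psi\,dw$ cancel exactly, and
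$$\lambda m^2-nq^2\Lambda'=\frac{m^2}n\,\frac{\kappa\Lambda}{\Lambda'}=\frac{m^2}n[\kappa+o(1)].$$
By (17), the errors $\varepsilon^2$, $\varepsilon|w|_2$ and $r|w|_1/\Lambda'$ are all $o(1/n)(1+\bar Z)$. We obtain
$$\frac n{m^2}[Q(w)-V]\ge\kappa-K\sqrt\eta-o(1)+[1-o(1)]\bar Z+\frac n{m^2}\int_r^\infty\|A-B\|^2\frac{d\ell}{\ell^2}. \tag{18}$$

The left side is bounded above. Hence $\bar Z$, $|w|_1$ and $n|w|_2^2$ are bounded, and the last integral tends to zero. By Fatou's lemma, any weak limit of $w-\mu$ gives zero mass to almost every interval. Thus $w-\mu\to0$ weakly.

#### 3.3.2. The weights have nearly equal moduli

Since $\bar Z$ is bounded and $\Lambda'\to\infty$, there is a length $\ell_0\in[\delta,\sqrt{\delta r}]$ with $Z(\ell_0)\le2\bar Z/\Lambda'\to0$. Moreover $n\ell_0\le e^{-\Lambda'/2}\to0$. At this length, (16) and the Cauchy–Schwarz inequality give
$$|\Omega|=[1-o(1)]\,n\ell_0,\qquad \int_\Omega\big||A|-q\big|\,dx=o(nq\ell_0).$$

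Let $\Omega_i$ be the set of $x$ whose window contains the date $x_i$ and no other. Then $|\Omega_i|\le\ell_0$. Counting dates with multiplicity shows that $\sum|\Omega_i|\ge2|\Omega|-n\ell_0$.

Put $z_i=\min(1,\big||w_i|/q-1\big|)$. Since $A=w_i$ on $\Omega_i$,
$$\ell_0\sum z_i\le\sum(\ell_0-|\Omega_i|)+\frac1q\int_\Omega\big||A|-q\big|\,dx=o(n\ell_0).$$
Therefore
$$\sum z_i=o(n). \tag{19}$$

Separating the dates where $z_i=1$, we get
$$\sum\big||w_i|-q\big|\le q\sum z_i+\Big(\sum z_i\Big)^{1/2}|w|_2\to0.$$
If $\xi$ is a weak limit of the empirical distribution of the dates, then $|w|\to m\xi$, while $w\to g_\infty dx$. Hence $\xi\ge\rho_\infty dx$. Both are probability measures, so they are equal. Once (8) is established, this proves the converse part of the theorem.

#### 3.3.3. Windows comparable to the spacing of the dates

With $\ell=u/n$ and $Y=(A-B)/q$, the last term of (18) is $[1+o(1)]\int_\eta^\infty\|Y\|^2u^{-2}du$. We claim that, for each fixed $u$,
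$$\liminf\|Y\|^2\ge\int G(u\rho_\infty)\,dx. \tag{20}$$

We may restrict ourselves to a subsequence on which $\|Y\|$ is bounded. For a continuous compactly supported $\chi$,
$$\int Y\chi\,dx=\frac\ell q\int[\chi+o(1)]\,d(w-\mu)\to0.$$
So $Y\to0$ weakly in $L^2$. Next, $B/q$ tends locally uniformly in $(-1,1)$ to $\beta=u\rho_\infty\,\mathrm{sign}\,g_\infty$. Finally, by (19),
$$\int\mathrm{dist}(A/q,\mathbb Z)\,dx\le\ell\sum z_i\to0.$$
We integrate (14), with $\alpha=A/q$, over a compact subinterval of $(-1,1)$ and pass to the limit. Enlarging the subinterval proves (20).

Fatou's lemma, (18) and (15) now give
$$\liminf\frac n{m^2}[Q(w)-V]\ge\kappa+I_\eta-K\sqrt\eta\ge\lim H-K\sqrt\eta.$$
Letting $\eta\to0$ proves the lower bound in (8).

### 3.4. A schedule which reaches the bound

#### 3.4.1. Construction

We place signed equal weights at the quantiles of the profile, as was done in [6] for other covariances. Let $m_\nu$ be the $|\mu|$-mass of lobe $\nu$.

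1. Choose integers $n_\nu=nm_\nu/m+O(1)$ whose sum is $n$, and put $q_\nu=m_\nu/n_\nu$.
2. Cut lobe $\nu$ into $n_\nu$ pieces of $|\mu|$-mass $q_\nu$. Put the weight $q_\nu\,\mathrm{sign}\,g$ at the median of each piece.
3. Move each of these points to the nearest grid point, adding the weights of points which coincide. Call the result $v$.
4. Set $w_i=v_i+P(x_i)|v_i|$, where $P$ is the polynomial of degree at most $p$ which makes $w$ unbiased.

In this section $q=\max q_\nu$, and $A$ is the window sum of $v$. We have $q_\nu=m/n+O(n^{-2})$, and $v-\mu\to0$ weakly. The rounding errors of the $n_\nu$ add up to zero, so
$$\sum n_\nu q_\nu^2=\frac{m^2}n+O(n^{-3}). \tag{21}$$

For $p\ge1$, the gaps between lobes have length at least $2a/p^2$, since $|\mathsf T_p'|\le p^2$. From $J(a)\le a^2$ and (6) we get $\lambda\le Ka^2$, so $na\to\infty$. Hence, for large $N$, an interval of length $O(1/n)$ meets at most one lobe.

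#### 3.4.2. Variance before the correction

The *cell* of $x_i$ is $[x_i-h/2,x_i+h/2)$. The bound on $g$ gives $\sum_i|\mu|(\text{cell}_i)^2\le K\varepsilon^2$. A cell which receives $j\ge2$ points has $|\mu|$-mass at least $(j-1)q_\nu\ge jq_\nu/2$. Therefore
$$|v|_2^2\le\sum n_\nu q_\nu^2+K\varepsilon^2. \tag{22}$$

Let $\tilde B(x)$ be the $\mu$-mass of the union of the cells whose grid points lie in the window. The same estimate on the cells gives $\|B-\tilde B\|^2\le Kh\varepsilon^2$.

After step 2, the distribution functions of the weights and of $\mu$ differ by at most $q_\nu/2$ on lobe $\nu$, and they agree elsewhere. So $|A-\tilde B|\le q$ and $\|A-\tilde B\|^2\le Kq^2$ for all $\ell$. When only lobe $\nu$ is involved, $A/q_\nu$ is an integer and $|A-\tilde B|\le q_\nu$.

Let $h\le\ell\le1/n$. If the window contains a point of lobe $\nu$, then $(A-\tilde B)^2\le q_\nu^2$. If it contains no point, then $(A-\tilde B)^2=\tilde B^2\le q^{1/2}|\tilde B|^{3/2}$. Since $|\tilde B|\le|\mu|([x-\ell,x+2\ell])$, Young's inequality and (10) give
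$$\|A-\tilde B\|^2\le\ell\sum n_\nu q_\nu^2+Kq^{1/2}\ell^{3/2}. \tag{23}$$

In particular, $\|A-\tilde B\|^2\le K\ell/n$ for every $\ell\ge h$. Replacing $B$ by $\tilde B$ in (13), with $\ell_1=h$, therefore costs at most
$$K\int_h^\infty\left(h\varepsilon^2+\varepsilon\sqrt{h\ell/n}\right)\frac{d\ell}{\ell^2}\le K\left(\varepsilon^2+\frac\varepsilon{\sqrt n}\right)=o(1/n).$$
We have $\ln(h/\delta)\le1+s$, so the error in (22) also contributes $o(1/n)$. Using (21) and (23), we obtain
$$W(v)\le\frac{m^2}n\left[\Lambda+\kappa+K\sqrt\eta+o(1)\right]+\int_r^\infty\|A-\tilde B\|^2\frac{d\ell}{\ell^2}. \tag{24}$$

Now fix $u$, take $\ell=u/n$, and put $Y=(A-\tilde B)/q$. Then $|Y|\le1$, and $Y\to0$ weakly as in §3.3.3. Let $\beta$ be as in that section.

Where $\beta(x)$ is not an integer, $A/q_\nu$ is eventually one of the two integers adjacent to $\beta(x)$. The identity in (14) then gives
$$Y^2=G(\beta)+(1-2\{\beta\})Y+o(1).$$
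Outside the support of $g_\infty$, $Y$ is eventually zero. Only finitely many points remain, because $g_\infty^2$ is a nonconstant rational function on each lobe. Hence $\|Y\|^2\to\int G(u\rho_\infty)\,dx$.

Since $\|Y\|^2\le K$, dominated convergence shows that the integral in (24) equals $(m^2/n)[I_\eta+o(1)]$. We use (15) and let $\eta\to0$:
$$W(v)\le\lambda m^2+\frac{m^2}n[H+o(1)]. \tag{25}$$

#### 3.4.3. Removal of the bias

We first check that $\int\mathsf T_j\,d(v-\mu)=o(1/n)$ for $j\le p$. Step 3 contributes $O(h)$. In step 2, a piece of length $l$ contributes at most $Kql$. If the piece meets a fixed compact subset of $(-1,1)$ on which $g_\infty\ne0$, then $l=O(1/n)$ and $g$ is constant on it up to a factor $1+o(1)$. Its contribution is then $o(ql)$, uniformly. The total length of the other pieces can be made arbitrarily small by the choice of the compact set. This proves the claim.

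By Lemma 1, $\int\psi\,dv=\lambda m^2+O(h)$. So (11) and (25) give
$$Q(v)\le V+\frac{m^2}n[H+o(1)].$$

The Gram matrix of $\mathsf T_0,\dots,\mathsf T_p$ for the measure $|v|$ converges to that for $|g_\infty|\,dx$, which is invertible. Hence $P$ exists, and $\max|P|=o(1/n)$ on $[-1,1]$. Moreover,
$$|Q(w)-Q(v)|\le K\max|P|\,\Big(L|v|_2^2+\sum_{i\ne j}|v_iv_j|\,\big|\ln|x_i-x_j|\big|\Big).$$
The first term in the bracket is bounded, by (22) and $L=O(n)$. An interval of length $l\ge h$ has $|v|$-mass at most $K(\sqrt l+q)$. The second term is therefore at most
$$K+K\int_h^2(\sqrt l+q)\frac{dl}l\le K(1+q\ln N)=O(1).$$
Thus $Q(w)=Q(v)+o(1/n)$, and the theorem is proved. ∎

## 4. Comparison with the least squares

### 4.1. Linear drift

For $p=1$, the schedule leaves a central gap of length $T_g=aT$. Under (5), the smallest variance of the drift is
$$\sigma_{C1}^2=\frac{8k_{-1}}{T^2-T_g^2}+\frac{4k_{-1}m^2}{nT^2}[H+o(1)]. \tag{26}$$

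When $\lambda\to0$, we have $J(a)\sim\pi a^2/4$, hence $a^2\sim8\lambda/\pi^2$. Since $1/n=o(\lambda)$,
$$\sigma_{C1}^2=\frac{8k_{-1}}{T^2}\left[1+\left(\frac8{\pi^2}+o(1)\right)\frac{\ln(N/n)+s}n\right].$$
This is the price of using only $n$ dates. In this limit, the density of the best dates is $|x|/(2\sqrt{1-x^2})$. By the converse part of the theorem, the arcsine design of [3] is not optimal to order $1/n$.

For ordinary least squares on $n$ evenly spread dates, the weights are asymptotically $3x_i/n$. The diagonal part of (3) is $3\lambda+o(1)$. The other part is a Riemann sum which tends to $9/4$, the value found in [1]. Table 1 gives the largest possible gain over this estimator with the same number of measurements. The gain tends to 3 as $\lambda\to\infty$, which is the classical white noise value.

**Table 1.** Limiting values for the linear drift.

| Gap $T_g/T$ | $\lambda$ | Smallest variance, in $k_{-1}/T^2$ | Gain $(9/4+3\lambda)/V$ |
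|---|---|---|---|
| $0$ | 0 | 8 | 1.125 |
| $1/3$ | 0.167 | 9 | 1.22 |
| $1/2$ | 0.475 | 32/3 | 1.38 |
| $1/\sqrt2$ | $\pi/2$ | 16 | 1.74 |
| $\sqrt3/2$ | 5.195 | 32 | 2.23 |

**Corollary.** *Under (2), with $s$ fixed and $N\to\infty$, the smallest number of dates for which an unbiased linear estimate of the drift is as precise as the least squares estimate from all $N$ dates is*
$$n=[c+o(1)]\ln N,\qquad c=\frac{2J(\sqrt8/3)}{\pi J(1/3)}\approx5.988.$$

*Proof.* The complete least squares estimate has $Q=9/4+o(1)$ [1]. If $n\sim c'\ln N$, then (5) holds and $\lambda\to1/c'$. The function $V$ increases strictly with $\lambda$ and equals $9/4$ at $a=1/3$. Finally, $Q^\star$ is nonincreasing in $n$. ∎

The corresponding schedule asymptotically leaves the middle third of the record empty.

### 4.2. Mean

For $p=0$, we have $H=\ln(\pi/2)$. Under (5), the smallest variance is
$$\sigma_D^2=k_{-1}\left[\frac12-C-\ln\frac{\pi f_lT}2+\frac1n\left(\ln\frac{\pi N}{8n}+C+s+o(1)\right)\right]. \tag{27}$$
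The best density of dates is the arcsine density, whatever the white noise level allowed by (5).

The arithmetic mean of the complete record has variance $k_{-1}[2-C-\ln(2\pi f_lT)+o(1)]$ [1]. It exceeds the floor in (27) by $(3/2-\ln4)k_{-1}$. The argument of the corollary shows that, for fixed $s$, the number of measurements needed to match it is equivalent to $\ln N/(3/2-\ln4)\approx8.79\ln N$.

## 5. Application to a record of 2160 dates

### 5.1. The drift from 22 measurements

The experimental record of [1] has $N=2160$ and is treated there as pure flicker noise, so we take $s=0$. Rounding quantiles of $\rho$ by hand suggests the indices
$$S=\{0,5,20,40,70,110,160,220,300,400,550\}$$
and their mirror images. Since $\sum_{i\in S}(2159-2i)=19999$, the estimator
$$\hat C_1=\frac1{19999\,\tau_0}\sum_{i\in S}(d_{2159-i}-d_i)$$
is unbiased. By (2), its variance is $k_{-1}/(19999\,\tau_0)^2$ multiplied by
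$$22(C+\ln\pi)+2\sum_{i,j\in S}\ln(2159-i-j)-4\sum_{\substack{i,j\in S\\ i<j}}\ln(j-i)\approx37.9+1814.0-1084.9=767.0.$$
This gives $8.95\,k_{-1}/(N\tau_0)^2$, against $9\,k_{-1}/(N\tau_0)^2$ for least squares on the complete record. In this model, about 1% of the measurements is thus enough.

The example also tests the expansion at a modest size. It has $Q\approx2.235$, while (8), without its $o(1)$, gives $2.238$.

### 5.2. Variation of the arithmetic mean under decimation

We now answer the question of [1], with a bound valid for every $N$.

**Proposition 1.** *Let $N=nM$. Let $\hat D_N$ be the arithmetic mean of all the measurements, and $\hat D_n$ that of every $M$-th one, with any offset. Under (2),*
$$\left|\frac{\mathrm{Var}(\hat D_n-\hat D_N)}{k_{-1}}-\frac1n\left[\ln M+\left(1-\frac1M\right)(C-\ln2+s)\right]\right|\le\frac{2\ln N}{n^2}. \tag{28}$$

*Proof.* The weights of $\hat D_n-\hat D_N$ have sum zero, so constants may be removed from the covariance. In units of $k_{-1}$, we may take it to be $-\ln|i-j|$ off the diagonal and $C+\ln\pi+s$ on it. Write
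$$-\ln|z|=-\ln\left|2\sin\frac{\pi z}N\right|+\ln\frac{2\pi}N+\phi(z),\qquad \phi(z)=\ln\frac{\sin(\pi z/N)}{\pi z/N}.$$
Up to a constant, the covariance is then $\phi(i-j)$ plus a circulant matrix whose diagonal is $L'=\ln N+C-\ln2+s$.

The circulant matrix has constant row sums, and $\prod_{j=1}^{n-1}2\sin(\pi j/n)=n$. Its contribution is therefore $(L'-\ln n)/n-(L'-\ln N)/N$, which is the main term of (28).

The partial sums of the weights are at most $1/n$ in modulus, and $\phi''<0$ on $(-N,N)$. Two integrations by parts bound the contribution of $\phi$ by
$$\frac1{n^2}\iint_{[0,N-1]^2}|\phi''(x-y)|\,dx\,dy=-\frac{2\phi(N-1)}{n^2}\le\frac{2\ln N}{n^2}.$$
The last step uses $\sin\pi y\ge\pi y(1-y)$ on $[0,1]$. ∎

For the record of [1], the residual deviation of 0.51 ps corresponds to $k_{-1}\approx0.036$ ps². Table 2 shows that each change reported there lies within two predicted standard deviations.

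**Table 2.** Change of the arithmetic mean under decimation.

| $M$ | 3 | 10 | 30 | 108 |
|---|---|---|---|---|
| Standard deviation from the main term of (28), in ps | 0.007 | 0.019 | 0.041 | 0.091 |
| Change reported in [1], in ps | −0.01 | +0.03 | +0.03 | +0.01 |

## 6. Conclusion

Under the autocorrelation (2) and condition (5), we have found the smallest variance obtainable from $n$ measurements, for the mean and for the highest coefficient of a polynomial drift. White noise and decimation act through the single parameter $\lambda$. In this range, the drift variance $9k_{-1}/T^2$ of [1] cannot asymptotically be brought below $8k_{-1}/T^2$. At fixed noise levels, however, it can be obtained with about $5.99\ln N$ measurements instead of $N$, and this constant is sharp.

Three limitations remain. The remainder in (8) has no explicit bound. The intercept $C_0$ of the drift line is not treated. Finally, (5) excludes budgets of order $N/\ln N$ and above, for which the grid is too coarse to follow the profile near the ends of the record.

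## Appendix: Nonlinear estimators and adaptive dates

The following argument is standard for Gaussian linear problems (see [11]). Let $\sigma_\star^2$ be the smallest variance defined in §2.2, and let $z\approx1.96$ be the 97.5% normal quantile.

**Proposition 2.** *Assume that the noise is Gaussian with covariance (2). Let at most $n$ dates be chosen successively, each possibly depending on the values already read. Then every estimator of $\theta_p$ has a maximal mean square error, over $\theta\in\mathbb R^{p+1}$, of at least $\sigma_\star^2$. Every interval with 95% coverage for all $\theta$ has a maximal expected half-width of at least $z\sigma_\star$.*

*Proof.* Give $\theta$ a centred Gaussian prior with covariance $\gamma I$. The choice of dates depends on $\theta$ only through the values already read. The posterior law is therefore the same as if the selected dates had been fixed in advance. For $\theta_p$ it is Gaussian, with a variance which depends only on those dates.

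As $\gamma\to\infty$, this variance tends to the GLS variance for those dates, or to infinity if they admit no unbiased linear estimator. There are finitely many sets of dates. So, for any $\sigma<\sigma_\star$ and $\gamma$ large enough, the posterior variance is always at least $\sigma^2$. This proves the first statement.

An interval of half-width $\Delta$ has posterior probability at most $\mathrm{erf}(\Delta/(\sigma\sqrt2))$. This function of $\Delta$ is concave. By Jensen's inequality, 95% coverage forces the mean of $\Delta$ under the prior to be at least $z\sigma$. Letting $\sigma\to\sigma_\star$ proves the second statement. ∎
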